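# Higher-Order Semidefinite Relaxations for Motion Planning: A Sharp Threshold for Global Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, the order at which the moment-SOS hierarchy can plan globally. We use the setting of Graesdal, Amice, Parrilo and Tedrake, in which a point robot follows a piecewise-polynomial trajectory among spherical obstacles in $\mathbb R^n$ and pays a squared derivative cost. Suppose the obstacles have radius $R$ and a cost budget allows detours of size $L$. Then order $\Theta(nL/R)$ is sufficient, and in the worst case necessary, to recover a trajectory of comparable cost that avoids slightly shrunken obstacles. The bound does not depend on the number of segments, their degree, or the number of obstacles.

The upper bound is geometric. The first-order relaxation can step over obstacles through extra dimensions, and order $r$ puts a ceiling of height $O(nL/r)$ on those dimensions. The lower bound shows that, below the threshold, the hierarchy passes through a solid wall for the price of stepping over it. In the plane, a fence of $m$ unit discs leaves a multiplicative gap of $\Omega(m^2)$ until order $\Omega(m)$. We also show that no small space of multipliers can replace the polynomials, and that order one already suffices when the dimension is at least logarithmic in the size of the scene.

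## I. Introduction

A motion planner makes two kinds of decisions. Locally, it shapes a trajectory so that it is smooth and clears nearby obstacles. Globally, it chooses which way to go around them. Convex relaxations promise to make both decisions at once and to certify the result with a lower bound.

Graesdal et al. [1] analyzed this promise for a point robot among spherical obstacles. They proved that the first-order semidefinite relaxation solves the planning problem exactly, but in a space with extra dimensions. The relaxed robot can therefore step over an obstacle at a price set by the obstacle's radius, however long the true detour is. Their experiments confirm that the relaxation is essentially local. They propose higher orders of the moment-SOS hierarchy [2], [3] as a remedy, and ask whether the dimension-independent size of their relaxation survives at those orders.

There are reasons for optimism. The hierarchy converges on compact problems, and orders two and three are often tight in robotics experiments [4]–[6]. But it has not been known how large the order must be before the relaxation notices that a wall is in the way.

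In this paper, we answer that question. The hierarchy first needs a bounding constraint, since without one every order equals the first (Theorem 1). We use a cost budget, which confines the trajectory to within distance $L$ of the obstacle-free optimum. Our main result is that the order needed for global reasoning is

$$
r^*=\Theta\!\left(\frac{nL}{R}\right),
$$

where $R$ is the smallest obstacle radius (Theorem 5). The parametrization of the trajectory plays no role. What matters is the dimension and the length of the detour, measured in obstacle radii.

The two halves of this result are informative on their own. Theorems 2 and 3 extend the geometric interpretation of [1] to every order and turn it into an approximation guarantee. Theorem 4 shows that low orders fail, even when the Gram matrices of the collision certificates are lifted too, or when products of constraints are added. Theorem 6 shows that the factor $n$ can only appear when the scene is exponentially large in $n$.

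## II. Related Works

The closest work is [1], which treats order one. El Khadir et al. [7] gave a moment hierarchy for piecewise-linear planning with continuous-time collision constraints and proved that it converges. Hu et al. [8] prove convergence for general universally quantified constraints. Teng et al. [4], Häring et al. [5] and Kang et al. [6] report tight relaxations of low order for rigid bodies, unicycles and contact. Amiri et al. [9] obtain global convergence by other means, starting a local method from a grid of control points. To our knowledge, none of this work bounds the required order in terms of the geometry of the scene.

General bounds on the order are known. Fang and Fawzi [10] proved an $O(D^2/r^2)$ rate on the sphere in $D$ variables. Baldi and Mourrain [11] treat general constraints, and Huang [12] bounds the order of exactness under nondegeneracy. These bounds grow with the number of variables, and the last two also involve the number of constraints and Łojasiewicz constants. In motion planning the number of variables grows as the trajectory is refined, and there is a continuum of constraints.

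Several of our tools have precedents. Rounding by reweighting a pseudo-distribution is due to Barak et al. [13], [14]. Approximate convolution kernels are used in [10], [15], and our cosine window is the one used in optimal phase estimation [16]. Theorem 1 is an instance of the stability phenomenon of Powers and Scheiderer [17]. Our lower bounds start from a linear dependence among point evaluations, the classical dual witness of approximation theory. Theorem 6 uses Gaussian rank reduction, as in [18].

## III. Motion Planning

In this section, we state the planning problem and introduce the budget.

### A. Problem Statement

Fix $n\ge2$, a derivative order $k\ge1$, and $m$ obstacles with centers $c_j\in\mathbb R^n$ and radii $R_j>0$. Write $|\cdot|$ for the Euclidean norm. The problem is

$$
\begin{aligned}
\min\quad & J(q)=\int_0^1|q^{(k)}(s)|^2\,ds\\
\text{s.t.}\quad & g_j(s):=|q(s)-c_j|^2-R_j^2\ge0\qquad \forall s\in[0,1],\ \forall j,
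\end{aligned}\tag{P}
$$

with $q$ and its first $\ell$ derivatives prescribed at both ends. We denote its optimal value by $J^*$.

### B. Polynomial Curves

The trajectory $q$ ranges over the $C^\eta$ piecewise polynomials of degree $d$ with fixed knots. We assume $\eta,\ell\ge k-1$, and $\ell=0$ when $k=1$. This covers the configurations in [1, Table I].

Let $\bar q$ be the optimal curve without obstacles, and let $J_0=J(\bar q)$. Let $\mathcal V$ be the space of scalar splines with zero boundary data. Every admissible curve is $q=\bar q+x$ with $x\in\mathcal V^n$, and optimality of $\bar q$ gives

$$
J(q)=J_0+\|x\|^2,\qquad \|x\|^2:=\int_0^1|x^{(k)}(s)|^2ds .
$$

We call $J-J_0$ the *excess cost*. The first $k-1$ derivatives of $x$ vanish at $0$, as does $x$ itself, so

$$
\max_s|x(s)|\le\|x'\|_{L^2}\le\|x\|. \tag{1}
$$

### C. The Cost Budget

A *budget* is a constraint $\|x\|\le L$ with $L>0$. It is *valid* if $J^*\le J_0+L^2$. Any collision-free trajectory provides a valid budget. By (1), $L$ bounds the size of the detours under consideration.

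## IV. Semidefinite Relaxations of Higher Order

There are two natural ways to apply the hierarchy to (P). We prove upper bounds for the weaker one and the matching lower bound for the stronger one.

### A. Forming the Relaxation

The relaxation of order $r$ optimizes over linear functionals $\tilde{\mathbb E}$ on polynomials of degree at most $2r$ in the coefficients of $x$:

$$
\begin{aligned}
\min\quad&\tilde{\mathbb E}[J]\\
\text{s.t.}\quad&\tilde{\mathbb E}[1]=1,\quad \tilde{\mathbb E}[f^2]\ge0 &&\deg f\le r,\\
&\tilde{\mathbb E}[f^2g_j(s)]\ge0\quad\forall s,j &&\deg f\le r-1,\\
&\tilde{\mathbb E}[f^2(L^2-\|x\|^2)]\ge0 &&\deg f\le r-1.
\end{aligned}\tag{M$_r$}
$$

On each segment, the collision constraint asks that a univariate polynomial matrix be positive semidefinite on an interval. This is an LMI condition [19], so (M$_r$) is a semidefinite program. We denote its value by $J_r$, with $J_r=\infty$ if it is infeasible. The budget bounds all moments, so a finite value is attained. Without the budget, (M$_1$) is the Shor relaxation studied in [1].

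### B. Lifting the Gram Matrices

The formulation in [1] rests on the following result.

**Theorem** (Markov–Lukács [20, §1.21]). *A polynomial of degree at most $2d$ is nonnegative on $[a,b]$ if and only if it equals $\sigma_0(s)+(s-a)(b-s)\sigma_1(s)$ for sums of squares $\sigma_0,\sigma_1$ of degrees at most $2d$ and $2d-2$.*

Parametrize a segment by $[0,1]$, and let $b_d$ be a basis of the polynomials of degree at most $d$. The segment avoids obstacle $j$ exactly when there are $Q_0,Q_1\succeq0$ with

$$
g_j(s)=b_d(s)^TQ_0b_d(s)+s(1-s)\,b_{d-1}(s)^TQ_1b_{d-1}(s). \tag{2}
$$

Let (G$_r$) be the relaxation in which all these matrices are polynomial variables alongside $x$, as in [21]. It keeps the normalization, positivity and budget constraints. It requires $\tilde{\mathbb E}$ to vanish on multiples of the coefficient equations of (2). It also requires $\tilde{\mathbb E}[F^TQF]\ge0$ for each Gram matrix $Q$ and each vector $F$ of polynomials of degree at most $r-1$.

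Taking $F=f\,b_d(s)$ and $F=f\,b_{d-1}(s)$ recovers the collision constraints of (M$_r$). Hence its value $J_r^G$ satisfies $J_r\le J_r^G$, and $J_r^G\le J^*$ for a valid budget.

### C. Why a Budget Is Needed

**Theorem 1.** *Suppose the start and goal lie strictly outside the obstacles, and $\mathcal V$ contains a function that is positive on $(0,1)$. If the budget constraint is omitted, then (M$_r$) has the same value for every $r\ge1$.*

The higher-order constraints can be met by inflating the top-degree moments, which the cost does not see. From now on the budget is always present.

## V. Theoretical Results

We first interpret (M$_r$) geometrically and derive an approximation guarantee. We then show when the relaxation cannot see the obstacles, and combine the two results into the threshold. The proofs are in the Appendix.

### A. Geometric Interpretation

A *lifted trajectory* is a pair $(\gamma,v)$ with $\gamma\in\bar q+\mathcal V^n$ and $v\in\mathcal V^\rho$ for some $\rho$. Its cost is $J(\gamma)+\|v\|^2$. It is *collision-free* if

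$$
|\gamma(s)-c_j|^2+|v(s)|^2\ge R_j^2\qquad\forall s,j.
$$

As in [1, Theorem 3], a feasible point $\tilde{\mathbb E}$ of (M$_1$) defines a collision-free lifted trajectory of cost $\tilde{\mathbb E}[J]$. Take $\gamma=\tilde{\mathbb E}[q]$, and let $v$ factor the covariance matrix of the coefficients, summed over the $n$ coordinates. Then every linear functional $z$ on $\mathcal V$, applied coordinatewise, satisfies

$$
|z(v)|^2=\operatorname{Var}z(x):=\tilde{\mathbb E}\,\big|z(x)-\tilde{\mathbb E}z(x)\big|^2 . \tag{3}
$$

The height of the robot in the extra dimensions is thus the standard deviation of its position.

Higher orders let us reduce this standard deviation. A *reweighting of degree $2t$* is a functional $\tilde{\mathbb E}'[f]=\tilde{\mathbb E}[pf]/\tilde{\mathbb E}[p]$, where $p$ is a sum of squares of degree at most $2t$ and $\tilde{\mathbb E}[p]>0$. If $\tilde{\mathbb E}$ is feasible for (M$_r$) and $t<r$, then $\tilde{\mathbb E}'$ is feasible for (M$_{r-t}$). We write $\mathbb E$ for ordinary expectation and $\operatorname{Var}'$ for the variance under $\tilde{\mathbb E}'$.

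**Lemma 1** (Localization). *Let $\tilde{\mathbb E}$ satisfy the normalization, positivity and budget constraints of order $r$, for $x$ in any Euclidean space. Let $1\le t<r$, let $z_1,\dots,z_D$ be linear forms with $\sum_l z_l^2\le\|x\|^2$, and let $a_1,\dots,a_D>0$. There is a random reweighting $\tilde{\mathbb E}'$ of degree $2t$ such that:*

1. *$\mathbb E\,\tilde{\mathbb E}'[A]\le(1+5^{-t})\,\tilde{\mathbb E}[A]$ for every nonnegative quadratic polynomial $A$;*
2. *$\mathbb E\sum_l a_l^2\operatorname{Var}'z_l\le\big(40L\sum_la_l/t\big)^2$.*

The number of variables enters only through $\sum_l a_l$. For a smooth trajectory, the weights of the Fourier modes are summable. This gives the following interpretation of order $r$.

**Theorem 2** (The ceiling). *Let $k\ge2$ and $r\ge2$, and suppose $J_r<\infty$. There is a random collision-free lifted trajectory $(\gamma,v)$ whose expected excess cost is at most $(1+5^{1-r})(J_r-J_0)$, and for which*

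$$
\mathbb E\max_s|v(s)|^2\le\left(\frac{500\,nL}{\pi^k\,(r-1)}\right)^2 .
$$

The relaxed robot may still use the extra dimensions, but only up to height $O(nL/r)$. Under a ceiling of height $h$, the curve $\gamma$ avoids the balls of radius $\sqrt{R_j^2-h^2}$ whenever $R_j>h$.

The proof does not use the shape of the obstacles. Any quadratic constraint on $q(s)$ included in the relaxation is violated by $\gamma$ by at most a multiple of $|v(s)|^2$. This covers ellipsoids, moving obstacles and separation between robots. Convex quadratic constraints, such as velocity limits, hold exactly for $\gamma$.

For $k=1$ the Fourier weights are not summable. A different rounding, which bisects time recursively, still gives the same order.

**Theorem 3** (Rounding). *For each $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon$ with the following property. Let $k\ge1$, $h>0$ and $r\ge C_\varepsilon(1+nL/h)$, and suppose $J_r<\infty$. Then some curve $\gamma$ satisfies the boundary conditions and*

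$$
J(\gamma)-J_0\le(1+\varepsilon)(J_r-J_0),\qquad |\gamma(s)-c_j|\ge R_j-h\quad\forall s,j .
$$

*For $k\ge2$ the curve belongs to the given spline class. For $k=1$ it is polygonal.*

### B. When Is the Relaxation Blind?

Suppose $\bar q$ stays on the first coordinate axis, as it does for a rest-to-rest motion along that axis. Call a time $s$ *exposed* if $|\bar q_1(s)-c_{j,1}|<R_j$ for some $j$. An *overflight* is a function $v\in\mathcal V$ with $v(s)\ge\max_jR_j$ at all exposed times. The lifted trajectory $(\bar q,v)$ flies over every obstacle, at excess cost $\|v\|^2$.

**Theorem 4** (Blindness). *Let $v$ be an overflight.*

*(a) For each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that*

$$
C_\varepsilon(1+r/n)\|v\|\le L\quad\Longrightarrow\quad J_r\le J_0+(1+\varepsilon)\|v\|^2 .
$$

*The same holds for $J_r^G$ if $v$ is constant on each segment that contains an exposed time.*

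*(b) Add to (M$_r$) the constraints $\tilde{\mathbb E}[f^2\Pi]\ge0$, where $\Pi$ is any product of collision and budget constraints and $\deg f^2\Pi\le2r$. If $(4r+2)\|v\|\le L$, the value is still at most $J_0+(8r+4)\|v\|^2$.*

*(c) Let $\mathcal G$ be any linear space of functions of $x$, of dimension $S\ge1$, with $6S^{1/(n-1)}\|v\|\le L$. Suppose that finitely many $p_l\in\mathcal G$ are nonnegative on the ball $\|x\|\le L$, and that*

$$
J-\beta-\sum_lp_l\,g_{j_l}(s_l)\ge0
$$

*on this ball. Then $\beta\le J_0+36S^{2/(n-1)}\|v\|^2$.*

These bounds do not depend on the sideways positions of the obstacles. They hold even if the obstacles block every trajectory within the budget.

Each proof builds a probability distribution on curves that swerve sideways by a multiple of $v$. The curves may all collide, but no available multiplier can isolate a collision. Adding velocity limits or workspace bounds does not help if these curves satisfy them. The bounds also apply to sparse relaxations obtained by dropping constraints.

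### C. Which Order Reasons Globally?

We say that order $r$ *resolves* an instance if $J_r=\infty$, or if some curve $\gamma$ satisfies the boundary conditions and

$$
J(\gamma)-J_0\le2(J_r-J_0),\qquad|\gamma(s)-c_j|\ge R_j/2\quad\forall s,j .
$$

In other words, the relaxation charges at least half the excess cost of a real route around the cores of the obstacles. Fix $k$. Let $r^*(n,\Lambda)$ be the least order that resolves every instance in $\mathbb R^n$ with $L\le\Lambda\min_jR_j$, for every spline class and any number of obstacles.

**Theorem 5** (The threshold). *There is an absolute constant $C$, and for each $k\ge1$ there are $a_k,\Lambda_k>0$, such that*

$$
a_k\,n\Lambda\ \le\ r^*(n,\Lambda)\ \le\ C\,n\Lambda\qquad\text{for all }n\ge2,\ \Lambda\ge\Lambda_k .
$$

*The same bounds hold with (G$_r$) in place of (M$_r$). The lower bound holds on feasible instances with valid budgets.*

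The lower bound comes from a *wall of radius $W$*. Its obstacles are unit balls centered on a maximal $1/4$-separated subset of the disc $\{y\in\mathbb R^n:y_1=0,\ |y|\le W\}$. There are at most $(8W+1)^{n-1}$ of them. The robot starts and ends at rest on the first axis, on opposite sides of the wall. Appendix D gives the details and an overflight whose norm $V_k$ depends only on $k$.

**Corollary 1.** *For each $k$ there are $a'_k,W_k>0$ such that, for a wall of radius $W\ge W_k$ and any valid budget:*

1. *$J^*/J_r^G\ge a_k'W^2$ for all $r\le a_k'nW$;*
2. *any certificate as in Theorem 4(c) with $\beta\ge J_0+W^2/2$ has $\dim\mathcal G\ge(W/9V_k)^{n-1}$.*

The first statement holds even if the budget is the true optimal excess cost. In the plane the wall has $m=\Theta(W)$ discs, which gives the gap quoted in the abstract.

The second statement bears on the symmetry question of [1]. No common space of multipliers of dimension independent of $n$ can see large walls in every dimension. This remains true if the space is nonpolynomial and tailored to the instance.

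### D. Few Obstacles in High Dimension

A wall needs exponentially many balls. With fewer, the original space has enough room to absorb the extra dimensions. Let $\bar\Lambda=(L+\operatorname{length}\bar q)/\min_jR_j$.

**Theorem 6.** *There is an absolute constant $C$ such that order one resolves every instance with $n\ge C\log\big(m(2+\bar\Lambda)\big)$.*

Together with Theorem 3, this shows that order $O\big(1+\Lambda\log(m(2+\bar\Lambda))\big)$ suffices in every dimension. Conversely, a wall of radius $3V_k$ has $m=e^{O_k(n)}$ balls and needs order $\Omega_k(\Lambda\log m)$.

## VI. Conclusion

Raising the order of the relaxation lowers a ceiling on the extra dimensions. In the worst case, global reasoning begins only when that ceiling falls below the height of the obstacles. No fixed order is a global planner, but the required order depends only on the dimension and on the ratio $L/R$. This supports using low orders for short connections inside a larger search, as in [1].

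Our results have limits. The guarantee shrinks the obstacles slightly and does not assert exact tightness. The constants are large, and we have run no experiments. The upper bound is for the dense hierarchy, and we do not know whether chain-sparse relaxations attain it. With products of collision constraints, our lower bound is $\Omega(L/R)$, without the factor $n$.

## Appendix

### A. Proof of Theorem 1

Call a functional of order $t$ *strictly feasible* if its moment matrix and all its localizing matrices for the $g_j(s)$ are positive definite. For $t=0$ this means only $\tilde{\mathbb E}[1]=1$. We show that such a functional extends to a strictly feasible one of order $t+1$.

Set it to zero on forms of degree $2t+1$. On forms of degree $2t+2$, set it to $\lambda$ times the standard Gaussian expectation. In each new matrix, $\lambda$ appears only in the diagonal block of top degree. The complementary diagonal block is the old positive definite matrix, or is empty.

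In the moment matrix, the coefficient of $\lambda$ is the positive definite form $\mathbb E[f^2]$. In the localizing matrix it is $\mathbb E[f^2|x(s)|^2]$, which is positive definite for $0<s<1$. By a Schur complement, each of these matrices is positive definite for large $\lambda$. At $s\in\{0,1\}$, the polynomial $g_j(s)$ is a positive constant, so the localizing matrix is a positive multiple of the old moment matrix. The matrices increase with $\lambda$ and are continuous in $s$. By compactness, one $\lambda$ works for all $s$ and $j$.

In particular, order one has a strictly feasible point. Mixing it with a nearly optimal point gives strictly feasible points whose cost is arbitrarily close to the first-order value. Each of them extends to every order with the same cost. ∎

### B. Proof of Lemma 1

Rescale so that $L=1$. Put $T=t/16$, $\delta=5^{-t}$ and $P(\theta)=\sum_{j=0}^t(\mathrm i\theta)^j/j!$. For real $|\theta|\le T$,

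$$
|P'(\theta)-\mathrm iP(\theta)|=\frac{|\theta|^t}{t!}\le\Big(\frac e{16}\Big)^t\le\delta,\qquad|P(\theta)-e^{\mathrm i\theta}|\le\frac{|\theta|^{t+1}}{(t+1)!}\le\frac\delta{16}. \tag{4}
$$

We first transfer these bounds to $\tilde{\mathbb E}$. Let $\theta=\langle\omega,z\rangle$ with $|\omega|\le T$. If a univariate polynomial $\phi$ of degree at most $2t$ is nonnegative on $[-T,T]$, and $A$ is a nonnegative quadratic, then

$$
\tilde{\mathbb E}[\phi(\theta)A]\ge0. \tag{5}
$$

Indeed, Markov–Lukács gives $\phi=\sigma_0+(T^2-\theta^2)\sigma_1$. Moreover,

$$
T^2-\theta^2=T^2(1-\|x\|^2)+(T^2\|x\|^2-\theta^2),
$$

where the last term is a sum of squares, as is $A$. All degrees are at most $2t+2\le2r$.

Choose $M_l>0$ with $M_l^2=T^2a_l/\sum_ja_j$. Define

$$
\psi(\omega)=\prod_lM_l^{-1/2}\cos\frac{\pi\omega_l}{2M_l}
$$

on the box $|\omega_l|\le M_l$, and $\psi=0$ elsewhere. This function is Lipschitz and supported in $|\omega|\le T$. It satisfies $\int\psi^2=1$ and $\int(\partial_l\psi)^2=\pi^2/(4M_l^2)$. For $y\in\mathbb R^D$, set

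$$
h_y(x)=(2\pi)^{-D/2}\int\psi(\omega)\,P(\langle\omega,z\rangle)\,e^{-\mathrm i\langle\omega,y\rangle}\,d\omega .
$$

This is a complex polynomial of degree at most $t$ in $x$, so $|h_y|^2$ is a sum of two real squares. Integration by parts and Plancherel's theorem give two identities between polynomials in $x$:

$$
\int|h_y|^2dy=\int\psi^2|P|^2d\omega, \tag{6}
$$

$$
\int(y_l-z_l)^2|h_y|^2dy=\int\big|(\partial_l\psi)P+\psi z_l(P'-\mathrm iP)\big|^2d\omega. \tag{7}
$$

Let $Z=\int\tilde{\mathbb E}|h_y|^2dy$. By (4)–(6), $Z\ge(1-\delta/16)^2$. Draw $y$ with density $\tilde{\mathbb E}|h_y|^2/Z$, and reweight by $|h_y|^2$. Values of $y$ with zero density contribute nonnegatively to the integrals below, so omitting them preserves the upper bounds.

Multiplying (6) by $A$ and using (4) and (5) gives

$$
\mathbb E\,\tilde{\mathbb E}'[A]\le\frac{(1+\delta/16)^2}{(1-\delta/16)^2}\,\tilde{\mathbb E}[A]\le(1+\delta)\,\tilde{\mathbb E}[A],
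$$

which is the first claim.

For the second, note that $\operatorname{Var}'z_l\le\tilde{\mathbb E}'(z_l-y_l)^2$. Apply $|a+b|^2\le2|a|^2+2|b|^2$ to (7). This is allowed because the difference is a sum of squares of degree at most $2r$. Using (4), (5), $\tilde{\mathbb E}z_l^2\le1$ and $\delta M_l\le1/80$, we get

$$
\mathbb E\operatorname{Var}'z_l\le\frac1Z\left[(1+\delta/16)^2\frac{\pi^2}{2M_l^2}+2\delta^2\right]\le\frac6{M_l^2}.
$$

Therefore $\mathbb E\sum_la_l^2\operatorname{Var}'z_l\le6(\sum_la_l)^2/T^2\le(40\sum_la_l/t)^2$. ∎

### C. Proofs for the Upper Bounds

**Proof of Theorem 2.** For $i\ge1$, define

$$
z_i(x)=(\pi i)^k\int_0^1x(s)\sqrt2\sin(\pi is)\,ds .
$$

Integrating by parts $k$ times shows that the $z_i$ are, up to sign, the sine or cosine coefficients of $x^{(k)}$. Hence $\sum_i|z_i|^2\le\|x\|^2$. Since $k\ge2$, the sine series of $x$ and Cauchy–Schwarz give

$$
\max_s|x(s)|^2\le2\pi^{-2k}\Big(\sum_ii^{-2}|z_i|\Big)^2\le6\pi^{-2k}\sum_ii^{-5/2}|z_i|^2, \tag{8}
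$$

where we used $\sum_i i^{-3/2}\le3$.

Apply Lemma 1 to an optimal $\tilde{\mathbb E}$ with $t=r-1$. Use the $n$ coordinates of each of $z_1,\dots,z_I$, with weight $i^{-5/4}$ for those of $z_i$. The weights sum to at most $5n$.

The reweighting is feasible for (M$_1$), so it defines a collision-free lifted trajectory $(\gamma,v)$ with $\|v\|\le L$. The cost bound is the first claim of the lemma with $A=\|x\|^2$. Applying (8) to $v$ and using (3), we obtain

$$
\mathbb E\max_s|v(s)|^2\le6\pi^{-2k}\Big[\big(200nL/(r-1)\big)^2+I^{-5/2}L^2\Big].
$$

Since $6\cdot200^2<500^2$, a large $I$ gives the claim. ∎

**Proof of Theorem 3 for $k\ge2$.** Choose $C_\varepsilon$ so that $5^{1-r}\le\varepsilon/4$ and the bound in Theorem 2 is at most $\varepsilon h^2/4$. By Markov's inequality, $\max_s|v(s)|\le h$ with probability at least $1-\varepsilon/4$. Conditioned on this event, the expected excess cost is at most

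$$
\frac{1+\varepsilon/4}{1-\varepsilon/4}(J_r-J_0)\le(1+\varepsilon)(J_r-J_0).
$$

Some outcome does at least this well, and its projection $\gamma$ has the required properties. ∎

**Proof of Theorem 3 for $k=1$.** Let $K\ge0$ be the least integer with $2^{-K}L^2\le h^2$. A dyadic interval has *level* $i$ if its length is $2^{-i}$. We call those of level $K$ *leaves*, and those of smaller level *inner* intervals.

Expanding $x'$ in the Haar basis gives $x=\sum_Iz_I\phi_I$ with $\sum_I|z_I|^2=\|x\|^2$. Here $z_I\in\mathbb R^n$ is linear in $x$, and $\phi_I$ is a tent on $I$ of height $2^{-i/2}/2$. The terms of level at least $K$ sum to the error of linear interpolation on the leaves. At any time, the square of this error is at most $2^{-K}\|x\|^2/4$.

Let $M\ge1$ be a large constant. Put $t=MnL/h$, and $t_i=\lceil2^{-i/4}t\rceil$ for $0\le i<K$. Minimality of $K$ gives $2^{-i/4}t\ge M2^{(K-1-i)/4}$. Since $\sum_{i\ge0}2^{-i/4}\le7$, we have $\sum_it_i\le14t$ and $\sum_i5^{-t_i}\le7/M$. Assume $r\ge14t+1$, and define

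$$
w_i=\prod_{l=i}^{K-1}(1+5^{-t_l}),\qquad e_i=\sum_{l=i}^{K-1}2^{-3l/4}\Big(\frac{40nL}{t_l}\Big)^2 .
$$

Then $w_0\le\exp(7/M)$ and $e_0\le7(40h/M)^2$.

We descend the dyadic tree, assigning a functional $\tilde{\mathbb E}_I$ to each interval. The root receives an optimal solution of (M$_r$). At an inner interval $I$ of level $i$, apply Lemma 1 with degree $2t_i$ and unit weights to the coordinates of $z_I$. Select one outcome $\tilde{\mathbb E}'$, set $\hat z_I=\tilde{\mathbb E}'z_I$, and pass $\tilde{\mathbb E}'$ to both children. Degree is spent only along a root-to-leaf path, so every functional has order at least one.

To select the outcomes, define for $I$ of level $i$

$$
\Phi_I=\sum_{I'\supsetneq I}2^{-3\,\mathrm{level}(I')/4}\,|z_{I'}-\hat z_{I'}|^2,
$$

$$
A_I=w_i\,\tilde{\mathbb E}_I\sum_{\text{inner }I'\subseteq I}|z_{I'}|^2,\qquad B_I=1-\frac{8w_i}{h^2}\big(\tilde{\mathbb E}_I\Phi_I+e_i\big)\le1 .
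$$

*Claim.* If $B_I>0$, the outcomes at and below $I$ can be selected so that $\sum_{\text{inner }I'\subseteq I}|\hat z_{I'}|^2\le A_I/B_I$ and $B>0$ at every leaf below $I$.

The claim is trivial at a leaf. At an inner interval, both children have the same value $B'$ of $B$. Let

$$
A'=w_{i+1}\tilde{\mathbb E}'|z_I|^2+A_{\rm left}+A_{\rm right}.
$$

The two claims of Lemma 1 give $\mathbb EA'\le A_I$ and $\mathbb EB'\ge B_I>0$.

Some outcome has $B'>0$ and $A'/B'\le A_I/B_I$. Otherwise $A'-(A_I/B_I)B'$ would be nonnegative everywhere, and positive on the event $B'>0$, which has positive probability. Its mean, however, is at most zero.

Select such an outcome. Since $|\hat z_I|^2\le\tilde{\mathbb E}'|z_I|^2\le w_{i+1}\tilde{\mathbb E}'|z_I|^2/B'$, the claim for the children bounds the total by $A'/B'$. This proves the claim.

At the root, $A\le w_0(J_r-J_0)$ and $B=1-8w_0e_0/h^2$. For $M$ large in terms of $\varepsilon$ alone, $B>0$ and $w_0/B\le1+\varepsilon$. Put $\hat x=\sum_{\text{inner }I}\hat z_I\phi_I$ and $\gamma=\bar q+\hat x$. As $\bar q$ is a straight line,

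$$
J(\gamma)-J_0=\sum_I|\hat z_I|^2\le(1+\varepsilon)(J_r-J_0).
$$

Finally, let $s$ lie in a leaf $I$. Then $\tilde{\mathbb E}_I\Phi_I<h^2/8$. Cauchy–Schwarz over the ancestors of $I$ gives

$$
|x(s)-\hat x(s)|^2\le4\Phi_I+2^{-K}\|x\|^2/2 .
$$

Both sides are quadratic in $x$, so $\tilde{\mathbb E}_I|q(s)-\gamma(s)|^2\le h^2$. We also have $\tilde{\mathbb E}_I|q(s)-c_j|^2\ge R_j^2$. The triangle inequality for the seminorm $(\tilde{\mathbb E}_I|\cdot|^2)^{1/2}$ gives $|\gamma(s)-c_j|\ge R_j-h$. ∎

**Proof of Theorem 6.** Assume $J_1<\infty$, and let $(\gamma,v)$ come from an optimal solution of (M$_1$). Let $\Omega$ be an $n\times\rho$ matrix with independent $N(0,1/n)$ entries, and put $q=\gamma+\Omega v$. Its expected excess cost is $J_1-J_0\le L^2$. So with probability at least $1/2$, its excess cost is at most $2(J_1-J_0)$.

Fix $s$ and $j$, and put $a=\gamma(s)-c_j$. The vector $\Omega v(s)$ has the law of $|v(s)|\zeta$ with $\zeta\sim N(0,I/n)$. By Gaussian concentration, $|\zeta|^2\ge3/4$ and $|\langle a,\zeta\rangle|\le|a|/8$, except with probability $3e^{-cn}$ for an absolute $c>0$. In that case

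$$
|q(s)-c_j|^2\ge|a|^2-\tfrac14|a||v(s)|+\tfrac34|v(s)|^2\ge\tfrac9{16}R_j^2 .
$$

Let $R=\min_jR_j$. Divide $[0,1]$ into $O((2+\bar\Lambda)^2)$ intervals of length at most $R^2/(128L^2)$, on each of which $\bar q$ travels at most $R/8$. For large $C$, a union bound shows that, with probability above $1/2$, the last display holds for all $j$ at all their endpoints.

So both events hold for some $\Omega$. By (1) and Cauchy–Schwarz, $q-\bar q$ then varies by at most $R/8$ on each interval. Hence $|q(s)-c_j|\ge3R_j/4-R/4\ge R_j/2$ at all times. ∎

### D. Proofs for the Lower Bounds

Call a random vector $\xi\in\mathbb R^\nu$ *invisible* to a function $p$ if

$$
\mathbb E\big[p(\xi)\,(|\xi-a|^2-1)\big]\ge0\qquad\text{for all }a\in\mathbb R^\nu .
$$

**Lemma 2.** *Let $\mathcal G$ be a space of functions on $\mathbb R^\nu$ of dimension at most $S$, where $S\ge1$. There is a finitely supported $\xi$ with $|\xi|\le6S^{1/\nu}$ that is invisible to every $p\in\mathcal G$ that is nonnegative on the ball of that radius.*

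*Proof.* By comparing volumes, a maximal $3$-separated subset $\{\xi_i\}$ of the ball has at least $2^\nu S>S$ points. So there is a nonzero vector $\lambda$ with $\sum_i\lambda_ip(\xi_i)=0$ for all $p\in\mathcal G$. Give $\xi_i$ probability $\mu_i$ proportional to $|\lambda_i|$. Then

$$
\mu_i|p(\xi_i)|\le\sum_{l\ne i}\mu_l|p(\xi_l)|\qquad\text{for all }i\text{ and all }p\in\mathcal G. \tag{9}
$$

The function $|\xi-a|^2-1$ is negative at no more than one point $\xi_i$. If there is such a point, the function is at least $-1$ there and at least $3$ at all the others. Now (9) gives the claim. ∎

**Lemma 3.** *For each $\varepsilon>0$ there is $C_\varepsilon$ with the following property. For all $\nu,t\ge1$, some finitely supported $\xi\in\mathbb R^\nu$ is invisible to all sums of squares of degree at most $2t$, and satisfies $|\xi|\le C_\varepsilon(1+t/\nu)$ and $\mathbb E|\xi|^2\le1+\varepsilon$.*

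*Proof.* We may increase $t$ so that $t\ge\nu$. Fix an integer $K$ with $(2040(K+1))^{2/K}<1+\varepsilon$. Apply Lemma 2 to the polynomials of degree at most $2(K+1)t$. Since $\binom{\nu+u}\nu\le(e(1+u/\nu))^\nu$, we obtain $\xi$ with $|\xi|\le\kappa:=51(K+1)t/\nu$.

Let $\sigma_i^2$ be the infimum of $\mathbb E[p\,|\xi-a|^2]/\mathbb E[p]$ over all $a$ and all sums of squares $p$ of degree at most $2it$ with $\mathbb E[p]>0$. The sequence $\sigma_i$ is nonincreasing, and invisibility gives $\sigma_{K+1}\ge1$. Lemma 1, applied to the law of $\xi$ with budget $\kappa$ and unit weights, gives

$$
\sigma_1\le40\nu\kappa/t=2040(K+1).
$$

Hence $\sigma_i^2<(1+\varepsilon)\sigma_{i+1}^2$ for some $i\le K$.

Reweight $\xi$ by a sum of squares $p_0$ of degree at most $2it$ so that its variance is at most $(1+\varepsilon)\sigma_{i+1}^2$. Then subtract the mean and divide by $\sigma_{i+1}$. The result has norm at most $2\kappa$ and second moment at most $1+\varepsilon$. If $p$ is a sum of squares of degree at most $2t$, then $pp_0$ is one of degree at most $2(i+1)t$. Invisibility therefore follows from the definition of $\sigma_{i+1}$. ∎

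**Proof of Theorem 4.** For $\xi\in\mathbb R^{n-1}$, consider the curve $q_\xi=\bar q+(0,\xi)\,v$. Its excess cost is $|\xi|^2\|v\|^2$. Writing $c_j=(c_{j,1},c_j')$, we have

$$
g_j(s)=(\bar q_1(s)-c_{j,1})^2+|v(s)\xi-c_j'|^2-R_j^2 .
$$

This is nonnegative unless $s$ is exposed. At an exposed time,

$$
g_j(s)\ge v(s)^2\big(|\xi-c_j'/v(s)|^2-1\big). \tag{10}
$$

*(a)* Take $\xi$ from Lemma 3 with $\nu=n-1$ and $t=2r$, and let $\tilde{\mathbb E}$ be the expectation over $q_\xi$. Since $1+2r/(n-1)\le4(1+r/n)$, every curve in the support meets the budget for a suitable $C_\varepsilon$. By (10) and invisibility, $\tilde{\mathbb E}$ is feasible for (M$_r$). Its cost is at most $J_0+(1+\varepsilon)\|v\|^2$.

For (G$_r$), we choose Gram matrices that satisfy (2) and are quadratic in $\xi$. There are two cases.

On a segment with no exposed time, $(\bar q_1-c_{j,1})^2-R_j^2$ is nonnegative. Take a fixed Markov–Lukács certificate for it, and add to $Q_0$ the Gram matrix of the coefficients of $v\xi-c_j'$. Both matrices are positive semidefinite for every $\xi$.

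On any other segment, $v$ equals a constant $v_0\ge R_j$. Write $\bar q_1-c_{j,1}=w^Tb_d$ and $1=u^Tb_d$, and set

$$
Q_0=ww^T+\big(|v_0\xi-c_j'|^2-R_j^2\big)uu^T,\qquad Q_1=0 .
$$

A vector $F$ of degree at most $r-1$ in $(x,Q)$ has degree at most $2r-2$ in $\xi$. Hence

$$
\mathbb E[F^TQ_0F]\ge v_0^2\,\mathbb E\big[(u^TF)^2\big(|\xi-c_j'/v_0|^2-1\big)\big]\ge0 .
$$

The remaining constraints hold at every point of the support.

*(b)* Use a scalar $\xi$ in the second coordinate direction. Let it take the values $\xi_i=4i-(4r+2)$, for $0\le i\le2r+1$, with probabilities $\mu_i=2^{-2r-1}\binom{2r+1}i$. All these curves meet the budget, and $\mathbb E\xi^2=8r+4$. Finite differences of order $2r+1$ annihilate polynomials of degree at most $2r$, so (9) holds for all such polynomials.

Let $p=f^2\Pi$, viewed as a polynomial in $\xi$, and suppose $p(\xi_i)<0$. Then some collision factor of $\Pi$ is negative at $\xi_i$. This factor is a positive multiple of $\hat g=(\xi-a)^2-b$, with $b\le1$ and $|\xi_i-a|<1$. Thus $0<|\hat g(\xi_i)|\le1$, while for $l\ne i$,

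$$
\hat g(\xi_l)\ge(4|l-i|-1)^2-1\ge8(l-i)^2 .
$$

Applying (9) to the polynomial $p/\hat g$ gives

$$
\mu_i|p(\xi_i)|\le\sum_{l\ne i}\frac{\mu_l|p(\xi_l)|}{8(l-i)^2}.
$$

Summing over all $i$ with $p(\xi_i)<0$ gives $\mathbb E\max(-p,0)\le\frac{\pi^2}{24}\mathbb E|p|\le\frac12\mathbb E|p|$. Therefore $\mathbb Ep\ge0$.

*(c)* Apply Lemma 2 to the restrictions of $\mathcal G$ to the curves $q_\xi$. All curves with $|\xi|\le6S^{1/(n-1)}$ meet the budget. By (10), $\mathbb E[p_lg_{j_l}(s_l)]\ge0$ for every $l$. Taking expectations in the certificate gives $\beta\le\mathbb EJ\le J_0+36S^{2/(n-1)}\|v\|^2$. ∎

**Proof of Theorem 5 and Corollary 1.** The upper bound is Theorem 3 with $\varepsilon=1$ and $h=\min_jR_j/2$. It passes to (G$_r$) because $J_r\le J_r^G$.

For the lower bound, we complete the description of the wall. Use $\ell=\eta=k-1$, degree $2k-1$, and knots at $1/3$ and $2/3$. Let $H$ be the polynomial with $H(0)=0$, $H(1)=1$ and $H'\propto s^{k-1}(1-s)^{k-1}$. It is increasing, and $H(1-s)=1-H(s)$.

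Place the start and goal, at rest, at $\mp De_1$ with $D=1/(2H(2/3)-1)$. Then $\bar q=D(2H-1)e_1$, because this curve meets the boundary conditions and its derivative of order $2k$ vanishes. For the same reason, $J(\bar q+x)=J_0+\|x\|^2$ for every curve $\bar q+x$ of finite cost with these boundary conditions, whether or not it is a spline.

The exposed times form the interval $(1/3,2/3)$. Let $v$ equal $H(3s)$, $1$ and $H(3-3s)$ on the three segments. This is an overflight, and it is constant on the middle segment. Both $V_k=\|v\|$ and $J_0$ depend only on $k$.

Any curve $\bar q+x$ from start to goal crosses the hyperplane $y_1=0$. By (1), it does so at a point of norm at most $\|x\|$. If $\|x\|\le W$, this point is within $1/4$ of a center. So every curve that avoids the half-size obstacles has excess cost above $W^2$. On the other hand, $\bar q+(W+1)v\,e_2$ is collision-free. Hence

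$$
W^2\le J^*-J_0\le(W+1)^2V_k^2 . \tag{11}
$$

Theorem 4(a) with $\varepsilon=1$ gives

$$
J_r\le J_r^G\le J_0+2V_k^2\qquad\text{whenever } C_1(1+r/n)V_k\le L. \tag{12}
$$

Take $W=3V_k$ and $L=\Lambda$. For large $\Lambda$, the budget is valid by (11), and (12) applies to all $r\le n\Lambda/(2C_1V_k)$. None of these orders resolves the instance, since $4V_k^2<W^2$. This proves Theorem 5.

For the corollary, every valid budget has $L\ge W$ by (11). The first statement then follows from (11) and (12). For the second, suppose $S<(W/9V_k)^{n-1}$. Then Theorem 4(c) applies and gives $\beta<J_0+4W^2/9<J_0+W^2/2$. ∎
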